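# Online learning with variable curvature and unknown comparator norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal regularization lets an online learner adapt to any sequence of strong convexity parameters, with regret at most twice the best proximal bound in hindsight. That bound is evaluated at the radius of the feasible set, which may be far larger than the norm of the comparator.

We give an algorithm that replaces the radius by the comparator norm and the factor two by $1+\eta$, at an explicit additive price. The price is a maximum over rounds, not a sum. A lower bound for each individual curvature sequence shows that it is necessary up to constant factors. Not knowing the norm costs a factor $\sqrt{\log}$ without curvature, only an additive logarithm under constant curvature, and a full logarithmic factor for the worst curvature sequences. When the radius is known, a variant improves the original bound with no additive term.

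## 1. Introduction

Regularized problems such as the linear SVM,

$$\min_{\mathbf w}\; f(\mathbf w):=\frac\lambda2\|\mathbf w\|^2+\frac1m\sum_{i=1}^m\max(0,1-y^{(i)}\mathbf w^{\mathsf T}\mathbf x^{(i)}),\tag{1}$$

are often solved by running an online algorithm on sampled losses. How well this works depends on the curvature of the losses and on the norm of the solution.

Adaptation to curvature is well understood. Suppose that the $t$th loss is $\lambda_t$-strongly convex, with observed subgradient $\mathbf g_t$. Building on Bartlett et al. (2008), Do et al. (2009, Theorem 1 and Proposition 1) proved that on a ball of radius $R$,

$$\text{regret}\le 2B_T(R),\qquad B_T(r):=\inf_{\tau>0}\Big\{2\tau r^2+\frac12\sum_{t=1}^T\frac{\|\mathbf g_t\|^2}{\lambda_1+\dots+\lambda_t+\tau}\Big\}.\tag{2}$$

Orseau and Hutter (2021) simplified this kind of tuning. Charikar et al. (2026) extended such rates to nonconvex losses, and showed that their order is minimax optimal for each prescribed curvature sequence. All of these results depend on the size of the domain. The loss can be severe: Do et al. report an instance of (1) with $R\approx3\times10^5$ whose solution has norm about 13. They propose restarts with a growing radius guess, but prove no regret bound in terms of the comparator norm.

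Adaptation to the norm is also well understood, provided that curvature is ignored (Streeter & McMahan, 2012; Zhang et al., 2022; 2024). Less is known about the two together. Cutkosky and Orabona (2018) combine norm adaptivity with polylogarithmic regret under a *common*, unobserved strong convexity parameter. Bounds for varying unobserved curvature charge for the shortfall below one reference level and use a known diameter (see Asgari, 2026). Mayo et al. (2022) show that norm adaptivity is almost free for several standard curved losses, and identify time-varying strong convexity as a case that their mixability argument does not readily cover.

We determine the optimal regret for this case. For a comparator of norm at most $r$, and an initial guess $a\le r$, our algorithm has regret

$$(1+\eta)B_T(r)+O_\eta\big(P_T(r)+Gr\log(e+r/a)\big),$$

where $G$ bounds the gradients and the price $P_T$ is defined in (5). For every curvature sequence, no algorithm that performs well when its guess is correct can improve on this order. The algorithm follows the leader with a regularizer that is deliberately nonconvex. It flattens out at the radius where the curvature of the losses takes over.

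## 2. Preliminaries

Let $S\subseteq\mathbb R^n$ be closed and convex, possibly unbounded, with $\mathbf 0\in S$. In round $t$ the player chooses $\mathbf w_t\in S$ and suffers loss $f_t(\mathbf w_t)$. As in Do et al. (2009), the player then observes a subgradient $\mathbf g_t$ and a strong convexity parameter $\lambda_t\ge0$. Thus for all $\mathbf u\in S$,

$$f_t(\mathbf u)-f_t(\mathbf w_t)\ge q_t(\mathbf u):=\mathbf g_t^{\mathsf T}(\mathbf u-\mathbf w_t)+\tfrac{\lambda_t}2\|\mathbf u-\mathbf w_t\|^2 .$$

The regret against $\mathbf u$ is $\mathrm{Reg}_T(\mathbf u):=\sum_{t\le T}(f_t(\mathbf w_t)-f_t(\mathbf u))$. Write

$$\Lambda_t:=\sum_{s\le t}\lambda_s,\qquad v_t:=\Big(\sum_{s\le t}\|\mathbf g_s\|^2\Big)^{1/2},\qquad z_t:=\frac{v_t}{\Lambda_t},$$

with $z_t=0$ if $v_t=0$ and $z_t=\infty$ if $\Lambda_t=0<v_t$. Beyond radius $z_t$, curvature outweighs a typical fluctuation of the gradients. When $v_t>0$,

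$$\frac{\|\mathbf g_t\|^2}{2v_t}\le v_t-v_{t-1}\le\|\mathbf g_t\|.\tag{3}$$

We also have

$$\tfrac14\max_{t\le T}v_t\min(r,z_t)\le B_T(r)\le2rv_T.\tag{4}$$

For the upper bound, discard the curvature and optimize $\tau$. For the lower bound, the objective in (2) is at least $2\tau r^2+v_t^2/(2\Lambda_t+2\tau)$. This is at least $v_tz_t/4$ if $\tau\le\Lambda_t$, and at least $\sqrt2rv_t$ otherwise.

Finally, fix a radius guess $a>0$ and define

$$L(x):=\log(e+x/a),\qquad P_T(r):=\max_{t\le T}\;v_t\min\Big\{r\sqrt{L(r)},\;z_tL(z_t)\Big\}.\tag{5}$$

Considering $z_t\le r$ and $z_t>r$ separately gives

$$P_T(r)\le L(r)\max_{t\le T}v_t\min(r,z_t)\le4L(r)B_T(r).\tag{6}$$

Proofs not given in the text are in the appendix.

## 3. Online learning with radial regularizers

### 3.1. A general regret bound

Both of our algorithms follow the regularized leader on the surrogates $q_t$ (see McMahan, 2017). For $t\ge0$,

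$$\mathbf w_{t+1}\in\arg\min_{\mathbf w\in S}F_t(\mathbf w),\qquad F_t:=q_1+\dots+q_t+\Psi_t.\tag{7}$$

The next lemma is a form of the standard analysis that does not require $\Psi_t$ to be convex.

**Lemma 1.** *Let $\kappa\ge1$ and $\Psi_0\ge0$. Suppose that each $F_t-\Omega_t-\frac{\Lambda_t}{2\kappa}\|\cdot\|^2$ is convex for some differentiable $\Omega_t$, and let $D_t(\mathbf u,\mathbf w):=\Omega_t(\mathbf u)-\Omega_t(\mathbf w)-\nabla\Omega_t(\mathbf w)^{\mathsf T}(\mathbf u-\mathbf w)$. Suppose also that for all $t\ge1$ and $\mathbf u\in S$, with $d=\|\mathbf u-\mathbf w_t\|$,*

$$\|\mathbf g_t\|d-\frac{\Lambda_t}{2\kappa}d^2-D_{t-1}(\mathbf u,\mathbf w_t)\le\Psi_t(\mathbf u)-\Psi_{t-1}(\mathbf u).\tag{8}$$

*Then $\mathrm{Reg}_T(\mathbf u)\le\Psi_T(\mathbf u)$ for all $T$ and $\mathbf u\in S$.*

### 3.2. A known radius

We first improve (2) under its own assumptions.

**Theorem 1.** *Let $S$ lie in the origin-centered ball of radius $R$. With*

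$$\Psi_t(\mathbf w)=B_t(R/\sqrt2)\sqrt{1+\|\mathbf w\|^2/R^2},$$

*update (7) gives $\mathrm{Reg}_T(\mathbf u)\le\sqrt2\,B_T(R/\sqrt2)$ for all $T$ and $\mathbf u\in S$.*

Both the factor and the radius in (2) shrink by $\sqrt2$. The shape of this regularizer is conjugate to a potential of Osękowski (2005), which Foster et al. (2018) used for linear losses. When every $\lambda_t=0$ we recover their bound $2Rv_T$, whose constant is optimal, whereas (2) gives $4Rv_T$.

### 3.3. An unknown radius

From now on, assume that $\|\mathbf g_t\|\le G$ for a known $G>0$, as is customary for norm-adaptive bounds. Fix $\eta\in(0,1]$, and set $\beta:=\eta/36$ and $\kappa:=1+12\beta$. Define $\varphi$ and $\chi$ on $[0,\infty)$ by

$$\varphi''=1/\varphi,\quad\varphi(0)=a,\quad\varphi'(0)=0,\qquad\qquad\chi(x):=\frac{2G}\beta\int_0^x\log(1+s/a)\,ds.$$

For linear losses, a regularizer like $v_t\varphi+\chi$ suffices. These ingredients are known: $\varphi$ is a dual form of the potential of Zhang et al. (2022), and radial terms like $\chi$ appear in Jacobsen and Cutkosky (2022). But $v_t\varphi$ grows like $\sqrt t$, which would destroy logarithmic regret. We modify it in three steps.

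**Step 1: Find where curvature takes over.** Let $\mu(x):=\varphi'(x)/x$, which decreases from $\mu(0)=1/a$ to $\mu(\infty)=0$. Set

$$\rho_t:=\min\big\{\rho\in\{0,a,2a,4a,\dots,\infty\}:\ v_t\,\mu(\rho)\le\beta\Lambda_t\big\}.\tag{9}$$

**Step 2: Flatten there.** Let $\varphi_0:=0$ and $\varphi_\infty:=\varphi$. For $0<\rho<\infty$, let $\varphi_\rho=\varphi$ on $[0,\rho]$, and continue it with slope $\varphi'(\rho)\max(2-x/\rho,0)$ for $x\ge\rho$. Set $h_0:=0$ and

$$h_t(x):=\max_{s\le t}v_s\varphi_{\rho_s}(x).$$

Taking a maximum lets regularization added at one scale be reused at another. This is why the logarithm is paid only once.

**Step 3: Charge the strongly convex rate outside.** Let $\sigma(y)$ equal $0$, $8(y-\frac12)^2$, $1-8(1-y)^2$ and $1$ on $[0,\frac12]$, $[\frac12,\frac34]$, $[\frac34,1]$ and $[1,\infty)$, respectively. Put $\sigma_\rho(x):=\sigma(x/\rho)$ and $\sigma_0:=1$. Set

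$$b_t(x):=\sum_{s\le t:\ \mathbf g_s\ne\mathbf 0,\ \rho_s<\infty}\frac{\|\mathbf g_s\|^2}{2\Lambda_s}\,\sigma_{\rho_s}(x).$$

Every denominator here is positive, by (9).

> **Algorithm 1** Follow the leader with flattened regularization
>
> **input** Radius guess $a$, gradient bound $G$, slack $\eta$.
> Initialize $\mathbf w_1\leftarrow\mathbf 0$.
> **for** $t\leftarrow1,2,\dots$ **do**
> 1. Play $\mathbf w_t$ and observe $\mathbf g_t,\lambda_t$.
> 2. Compute $\rho_t$ by (9), and update $h_t$ and $b_t$.
> 3. Set $\Psi_t(\mathbf w)\leftarrow\kappa h_t(\|\mathbf w\|)+\kappa b_t(\|\mathbf w\|)+\chi(\|\mathbf w\|)$.
> 4. Compute $\mathbf w_{t+1}$ by (7).
>
> **end for**

The functions $h_t$ and $b_t$ need not be convex. The key fact is that a small fraction of the accumulated curvature repairs both, and also restores the curvature of $v_t\varphi$ that flattening removed.

**Lemma 2.** *The function $E_t(x):=\frac32\beta\Lambda_tx^2+h_t(x)+b_t(x)-v_t\varphi(x)$ is convex and nondecreasing on $[0,\infty)$.*

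In particular, (7) is a convex problem. The algorithm stores $\Lambda_t$, $v_t$, the vector $\sum_{s\le t}(\lambda_s\mathbf w_s-\mathbf g_s)$, and two scalars for each distinct value of $\rho_s$. If $S$ is $\mathbb R^n$ or an origin-centered ball, then $\mathbf w_{t+1}$ is a nonnegative multiple of that vector and is found by a line search.

**Theorem 2 (main result).** *There is a constant $C_\eta=O(\eta^{-1}\log(2/\eta))$ such that, for all $T$ and $\mathbf u\in S$, with $r=\max(\|\mathbf u\|,a)$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T(\mathbf u)\le(1+\eta)B_T(r)+C_\eta\big(P_T(r)+GrL(r)\big),\tag{10}$$

$$\mathrm{Reg}_T(\mathbf u)\le(1+\eta)\,rv_T\big(\sqrt{2L(r)}+3\big)+C_\eta GrL(r).\tag{11}$$

*Moreover, $\mathrm{Reg}_T(\mathbf 0)\le2av_T$.*

The size of $S$ appears nowhere. Bound (11) retains, up to $1+\eta$, the optimal leading constant $\sqrt2$ for linear losses (Zhang et al., 2022).

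### 3.4. Application: Constant curvature and linear SVMs

**Corollary 1.** *If $\lambda_t=\lambda>0$ for all $t$, then*

$$\mathrm{Reg}_T(\mathbf u)\le(1+\eta)\frac{G^2}{2\lambda}\log\Big(1+\frac{\lambda^2r^2T}{G^2}\Big)+O_\eta\Big(L(r)\Big(\frac{G^2}\lambda+Gr\Big)\Big).$$

*Proof.* In (2), take $\tau=G^2/(\lambda r^2)$ and bound the sum by an integral. Since $v_tz_t\le G^2/\lambda$, (6) gives $P_T(r)\le L(r)G^2/\lambda$. ∎

The two logarithms add. The coefficient of $\log T$ is within $1+\eta$ of that in the minimax value of Abernethy et al. (2008).

To solve (1), sample one example per round as in Pegasos (Shalev-Shwartz et al., 2007). The solution $\mathbf w^*$ lies in the ball $S$ of radius $1/\sqrt\lambda$, and $G=\sqrt\lambda+\max_i\|\mathbf x^{(i)}\|$. Choose $a\le1/\sqrt\lambda$ and let $r=\max(\|\mathbf w^*\|,a)$, so that $r\le G/\lambda$. By convexity and independence, the average iterate has expected suboptimality at most $\mathbb E\,\mathrm{Reg}_T(\mathbf w^*)/T$. For $T\ge L(r)$, this is

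$$O\Big(\min\Big\{Gr\sqrt{\frac{L(r)}T},\ \frac{G^2(\log T+L(r))}{\lambda T}\Big\}\Big).$$

Each rate is familiar by itself. Their minimum is the behavior sought by the optimistic solver of Do et al. (2009), obtained here without restarts or a target accuracy.

## 4. A matching lower bound

Let $S$ be the origin-centered ball of radius $R$. Fix any sequences with $0<G_t\le G$ and $0\le\lambda_t\le G_t/(4R)$. Call a loss sequence *admissible* if each $f_t$ is differentiable and $\lambda_t$-strongly convex, with $\|\nabla f_t\|\le G_t$ on $S$. Admissible losses exist only if $\lambda_t\le G_t/R$, so the restriction on $\lambda_t$ costs only a constant factor.

In this section and its proof, $v_t,z_t,B_T,P_T$ are evaluated with $G_t$ in place of $\|\mathbf g_t\|$. This can only increase them. A player may be randomized and may know $T$, $r$ and both sequences in advance.

Call a player *$K$-safe* if $\mathbb E\,\mathrm{Reg}_t(\mathbf 0)\le Kav_t$ for all $t\le T$ and all admissible losses. By (4), any player that obeys (2) at the guessed radius $a$ is 4-safe. Algorithm 1 is 2-safe. Some such condition is needed, since otherwise the player could simply tune for $r$.

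**Theorem 3.** *Let $a\le r\le R$ and $K\ge1$. For a $K$-safe player, let $M$ be the supremum of $\mathbb E\,\mathrm{Reg}_T(\mathbf u)$ over admissible losses and $\|\mathbf u\|\le r$. There is a constant $C_K$, depending only on $K$, such that*

$$B_T(r)+P_T(r)\le C_KM+\sqrt2\,GrL(r).$$

*If all $G_t=G$ and $T\ge L(r)$, then also $GrL(r)\le C_KM$ and $GrL(r)\le\sqrt2P_T(r)$.*

The $B_T$ part is essentially Theorem 3 of Charikar et al. (2026). The $P_T$ part is new. Together with Theorem 2, it gives a characterization.

**Corollary 2.** *Fix $K\ge2$. Let all $G_t=G$, $a\le r\le R$ and $T\ge L(r)$. For every curvature sequence as above, the optimal value of $M$ among $K$-safe players is*

$$\Theta\big(B_T(r)+P_T(r)\big).$$

*Algorithm 1 attains this order without advance knowledge of $r$, $T$ or the sequence.*

Without curvature, $P_T(r)/B_T(r)=\frac12\sqrt{L(r)}$. One might expect curvature only to reduce this ratio, but it can increase it.

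**Corollary 3.** *In the setting of Corollary 2 with $R=r$, the supremum over horizons and curvature sequences of the ratio of the optimal $M$ to $B_T(r)$ is $\Theta(L(r))$.*

*Proof.* The upper bound follows from (6). For the lower bound, write $L=L(r)$. Let $\lambda_t=G/(4r)$ for $t\le\lceil4\sqrt{LT}\rceil$, and $\lambda_t=0$ afterwards. As $T\to\infty$, $z_T$ tends to $r/\sqrt L$ from below. Since $L(r/\sqrt L)\ge L-\frac12\log L>L/2$, for large $T$ we have $P_T(r)\ge v_Tz_TL/2$. Letting $\tau\to0$ in (2) gives $B_T(r)\le2Gr(1+\log T)+v_Tz_T/2$, which is at most $v_Tz_T$ for large $T$. ∎

## 5. Discussion

The proximal bound $B_T$ describes online learning when the scale of the comparator is known. When it is unknown, one more term is needed, and that term is determined by a single worst round. Constant curvature makes it an additive logarithm. A burst of curvature followed by a flat stretch makes it a logarithmic factor.

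The results have limits. Theorem 2 requires a known $G$, although Theorem 1 does not. For unequal $G_t$, the upper and lower bounds match only up to the additive term $GrL(r)$. We have not optimized $C_\eta$, and we have not evaluated the algorithms experimentally.

## Appendix: Proofs

### A.1. Proof of Lemma 1

Suppose that $\mathbf w$ minimizes $J+Q$ on $S$, with $J$ convex and $Q$ differentiable. Differentiating along the segment towards $\mathbf u$ gives $J(\mathbf u)-J(\mathbf w)\ge-\nabla Q(\mathbf w)^{\mathsf T}(\mathbf u-\mathbf w)$. With $Q=\Omega_{t-1}+\frac{\Lambda_{t-1}}{2\kappa}\|\cdot\|^2$, this yields

$$F_{t-1}(\mathbf u)\ge F_{t-1}(\mathbf w_t)+D_{t-1}(\mathbf u,\mathbf w_t)+\tfrac{\Lambda_{t-1}}{2\kappa}d^2.$$

Add $q_t(\mathbf u)\ge-\|\mathbf g_t\|d+\frac{\lambda_t}{2\kappa}d^2$ and apply (8) to get $F_t(\mathbf u)\ge F_{t-1}(\mathbf w_t)$. Hence $\min_SF_T\ge\min_SF_0\ge0$, and $\mathrm{Reg}_T(\mathbf u)\le-\sum_tq_t(\mathbf u)\le\Psi_T(\mathbf u)$. ∎

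### A.2. Proof of Theorem 1

Rescale so that $R=1$. Then $\Psi_t=H_t\psi$, where $\psi(\mathbf w)=\sqrt{(1+\|\mathbf w\|^2)/2}\in[1/\sqrt2,1]$ on $S$, and

$$H_t=\sqrt2B_t(1/\sqrt2)=\inf_{\tau>0}J_t(\tau),\qquad J_t(\tau):=\tau+\sum_{s\le t}\frac{\|\mathbf g_s\|^2}{\sqrt2\Lambda_s+\tau}.$$

It suffices to verify (8) with $\kappa=1$ and $\Omega_t=\Psi_t$. Write $H=H_{t-1}$.

Let $\theta$ be the angle between $(\mathbf u,1)$ and $(\mathbf w_t,1)$. Direct calculation gives $D_{t-1}(\mathbf u,\mathbf w_t)=H\psi(\mathbf u)(1-\cos\theta)$. Also

$$4\psi(\mathbf u)^2\psi(\mathbf w_t)^2\sin^2\theta=(1+\|\mathbf u\|^2)(1+\|\mathbf w_t\|^2)-(1+\mathbf u^{\mathsf T}\mathbf w_t)^2\ge d^2,$$

so $2\psi(\mathbf u)\sin\theta\ge d$.

Fix $\tau>0$ and let $\bar\tau=\max(\tau,H/2)$. We claim that $J_{t-1}(\tau)\ge\bar\tau+H^2/(4\bar\tau)$. This is immediate if $H=0$ or $\tau\le H/2$. Otherwise it holds because $\tau(J_{t-1}(\tau)-\tau)$ is nondecreasing and is at least $H^2/4$ at $\tau=H/2$.

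With $\nu=\|\mathbf g_t\|/(\sqrt2\Lambda_t+\tau)$, the claim, AM–GM and Cauchy–Schwarz give

$$\begin{aligned}J_t(\tau)=J_{t-1}(\tau)+\frac{(\tau\nu)^2}{\tau}+\sqrt2\Lambda_t\nu^2&\ge\sqrt{H^2+4(\tau\nu)^2}+\sqrt2\Lambda_t\nu^2\\&\ge H\cos\theta+2\tau\nu\sin\theta+\sqrt2\Lambda_t\nu^2.\end{aligned}$$

Therefore

$$\psi(\mathbf u)\big(J_t(\tau)-H\cos\theta\big)+\tfrac12\Lambda_td^2\ge\tau\nu d+\Lambda_t\nu^2+\tfrac12\Lambda_td^2\ge(\tau+\sqrt2\Lambda_t)\nu d=\|\mathbf g_t\|d.$$

Taking the infimum over $\tau$ gives (8). ∎

### A.3. Properties of $\varphi$

The solution exists on all of $[0,\infty)$ because $0<\varphi''\le1/a$. We use three facts.

**(a)** *$\varphi'^2=2\log(\varphi/a)$. The function $\mu$ is nonincreasing, and $\varphi''\le\mu$.*

The identity follows by integrating $\varphi'\varphi''=\varphi'/\varphi$. The rest holds because $\varphi'$ is concave and vanishes at 0.

**(b)** *$\sqrt{a^2+x^2}\le\varphi(x)\le a+x(1+\sqrt{2L(x)})$. Moreover $\varphi'(a)^2>2/3$ and $\mu(\infty)=0$.*

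The lower bound follows from $(\varphi^2)''=2\varphi'^2+2\ge2$. With (a), it gives $\varphi'(a)^2\ge\log2$. For $p=\varphi'(x)$ we have $\varphi(x)\le a+xp$, so

$$p^2/2\le L(x)+\log\max(1,p)\le L(x)+p/2.$$

Hence $p\le1+\sqrt{2L(x)}$, which gives the remaining claims.

**(c)** *If $0\le y\le\beta(x+a)$, then $\varphi(x+y)\le\kappa\varphi(x)$.*

Concavity of $\varphi'$ gives $x\varphi'\le2\varphi$. Fact (a) and $2\log s\le s^2$ give $a\varphi'\le\varphi$. So $(\log\varphi)'\le3/(x+a)$, and $\varphi(x+y)/\varphi(x)\le(1+\beta)^3\le\kappa$.

### A.4. Proof of Lemma 2

Each $\varphi_\rho$ is continuously differentiable, nondecreasing and at most $\varphi$. Since $v_s$ is nondecreasing in $s$,

$$h_t\le v_t\varphi\ \text{ everywhere},\qquad h_t=v_t\varphi\ \text{ on }[0,\rho_t).\tag{12}$$

For $s\le t$, almost everywhere $v_s\varphi_{\rho_s}''\ge-v_s\mu(\rho_s)\ge-\beta\Lambda_t$. Thus $h_t(x)+\frac12\beta\Lambda_tx^2$ is a maximum of convex functions, and so is convex.

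Consider $k(x):=\beta\Lambda_tx^2+h_t(x)-v_t\varphi(x)$. It is convex on $[0,\rho_t)$ by (12). It is convex on $[\rho_t,\infty)$ because there $v_t\varphi''\le v_t\mu(\rho_t)\le\beta\Lambda_t$. Globally it is a convex function plus a smooth one, so its derivative cannot jump down at $\rho_t$. Hence $k$ is convex.

Next, $b_t$ is continuously differentiable and piecewise quadratic. For a finite positive grid value $\rho$, the function $\sigma_\rho''$ is negative only on $(3\rho/4,\rho)$, where it equals $-16/\rho^2$. These intervals are disjoint. Let $I$ be the set of rounds in the sum defining $b_t$ that have $\rho_s=\rho$. If $I$ is nonempty, (9) and (3) give

$$\sum_{s\in I}\frac{\|\mathbf g_s\|^2}{2\Lambda_s}\le\frac\beta{\mu(\rho)}\sum_{s\in I}\frac{\|\mathbf g_s\|^2}{2v_s}\le\frac\beta{\mu(\rho)}\max_{s\in I}v_s\le\frac{\beta^2\Lambda_t}{\mu(\rho)^2}.$$

Since $\rho\mu(\rho)\ge\varphi'(a)$, fact (b) gives $b_t''\ge-24\beta^2\Lambda_t\ge-\beta\Lambda_t$ almost everywhere.

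So $E_t=k+(b_t+\frac12\beta\Lambda_tx^2)$ is convex. Its right derivative at 0 is nonnegative, because $h_t,b_t$ are nondecreasing and $\varphi'(0)=0$. Hence $E_t$ is nondecreasing. ∎

### A.5. Proof of Theorem 2

Put $\Psi_0=\chi(\|\cdot\|)$, which is minimized at $\mathbf w_1=\mathbf 0$. The minimizers in (7) exist because $\chi$ is superlinear. Let $\omega_t:=\kappa v_t\varphi+\chi$ and $\Omega_t:=\omega_t(\|\cdot\|)$. Up to an affine function,

$$F_t(\mathbf w)-\Omega_t(\mathbf w)-\frac{\Lambda_t}{2\kappa}\|\mathbf w\|^2=\kappa E_t(\|\mathbf w\|)+\Big(1-\frac1\kappa-3\kappa\beta\Big)\frac{\Lambda_t}2\|\mathbf w\|^2.$$

This is convex by Lemma 2, since $1-1/\kappa=12\beta/\kappa\ge3\kappa\beta$.

**Verifying (8).** Let $x=\|\mathbf u\|$. Both $h_t$ and $b_t$ are nondecreasing in $t$, and $D_{t-1}\ge0$. So we may assume $\mathbf g_t\ne\mathbf 0$.

If $x\ge\rho_t$, the increment of $\kappa b_t(x)$ is $\kappa\|\mathbf g_t\|^2/(2\Lambda_t)$. This is at least $\|\mathbf g_t\|d-\Lambda_td^2/(2\kappa)$, so (8) holds.

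If $x<\rho_t$, then (12) and (3) give

$$\Psi_t(\mathbf u)-\Psi_{t-1}(\mathbf u)\ge(v_t-v_{t-1})\varphi(x)\ge\frac{\|\mathbf g_t\|^2\varphi(x)}{2v_t}.\tag{13}$$

Write $\omega=\omega_{t-1}$. Since $\omega'(0)=0$ and $\omega''$ is nonincreasing, the Hessian of $\Omega_{t-1}$ at a point of norm $s$ has eigenvalues $\omega''(s)$ and $\omega'(s)/s\ge\omega''(s)$. It extends continuously to the origin. A point at distance $y$ from $\mathbf u$ has norm at most $x+y$. Taylor's formula therefore gives

$$\|\mathbf g_t\|d-D_{t-1}(\mathbf u,\mathbf w_t)\le\int_0^d\big(\|\mathbf g_t\|-y\,\omega''(x+y)\big)\,dy.$$

For $y>\beta(x+a)$ the integrand is nonpositive, because $y\chi''(x+y)\ge2G/(1+\beta)\ge G$.

For $y\le\beta(x+a)$, first note that (3) and (b) give, for every $s\ge0$,

$$\kappa(v_t-v_{t-1})\varphi''(s)\le\frac{\sqrt2\kappa G}{s+a}\le\chi''(s).$$

So $\omega''\ge\kappa v_t/\varphi$, and (c) gives $\omega''(x+y)\ge v_t/\varphi(x)$. The integral is thus at most

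$$\int_0^\infty\max\Big(\|\mathbf g_t\|-\frac{yv_t}{\varphi(x)},0\Big)\,dy=\frac{\|\mathbf g_t\|^2\varphi(x)}{2v_t}.$$

With (13), this proves (8). By Lemma 1 and monotonicity in the radius,

$$\mathrm{Reg}_T(\mathbf u)\le\Psi_T(\mathbf u)\le\kappa b_T(r)+\kappa h_T(r)+\chi(r).$$

**Bounding $b_T$.** Round $t$ contributes to $b_T(r)$ only if $\rho_t\le2r$. In that case, since $r\ge a$,

$$\beta\Lambda_t\ge v_t\mu(2r)\ge\frac{v_t\varphi'(a)}{2r}\ge\frac{v_t}{3r}.$$

By (3), its contribution is at most $3\beta r(v_t-v_{t-1})$. Hence $b_T(r)\le3\beta rv_T$.

Now fix $\tau>0$. A round with $12\beta\Lambda_t\ge\tau$ contributes at most $\kappa\|\mathbf g_t\|^2/(2\Lambda_t+2\tau)$. Every other contributing round has $v_t\le3\beta r\Lambda_t\le r\tau/4$, so together these contribute at most $3\beta\tau r^2/4\le2\tau r^2$. Hence $b_T(r)\le\kappa B_T(r)$.

**Bounding $h_T$.** By (b), for each $t$,

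$$\varphi_{\rho_t}(r)\le\varphi(r)\le r\big(2+\sqrt{2L(r)}\big)\le4r\sqrt{L(r)}.\tag{14}$$

We also need a bound in terms of $z_t$. If $\rho_t=0$ then $\varphi_{\rho_t}=0$, and if $\rho_t=\infty$ then $z_t=\infty$. Otherwise put $y=z_t/\beta$ and $p=\varphi'(\rho_t)$. Since $\rho=0$ fails the test in (9), we have $y>a$.

We claim that $\rho_t\le2yp$. If $\rho_t=a$, this follows from $p>1/2$. If $\rho_t>a$, it follows because $\rho_t/2$ fails the test. Now (a) and $\varphi(\rho_t)\le a+\rho_tp$ give

$$p^2\le2\log(1+2yp^2/a)\le2\log(y/a)+2\log(1+2p^2)\le2\log(y/a)+\tfrac12p^2+3.$$

So $p^2\le6+4\log(y/a)$, and

$$\sup\varphi_{\rho_t}\le a+\tfrac32\rho_tp\le y\big(19+12\log(y/a)\big)\le c\,z_tL(z_t),\qquad c:=\frac{31+12\log(1/\beta)}\beta.$$

Together with (14), this gives $h_T(r)\le cP_T(r)$.

**Conclusion.** We have $\chi(r)\le(2/\beta)GrL(r)$ and $\kappa^2\le1+\eta$, so (10) holds with $C_\eta=\kappa c$. Bound (11) follows from (14) and $b_T(r)\le3\beta rv_T$. Finally, $h_T(0)\le av_T$ and $b_T(0)\le b_T(a)\le3\beta av_T$, so $\Psi_T(\mathbf 0)\le2av_T$. ∎

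### A.6. Proof of Theorem 3

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and let $\mathbf e_1$ be a unit vector.

**The term $B_T$.** We use quadratics with drifting centers, following Abernethy et al. (2008) and Charikar et al. (2026). Let $\tau\ge0$ be the smallest number with $\sum_tG_t^2/A_t^2\le r^2$, where $A_t:=\Lambda_t+\tau$. Put $W=\sum_tG_t^2/A_t$. Either $\tau=0$ or equality holds, so $\tau r^2\le W$. Thus $B_T(r)\le5W/2$.

Start from $x_1=0$. Set $\gamma_t=G_t\xi_t/4$ if $|x_t|\le r/2$, and $\gamma_t=0$ otherwise. Define

$$x_{t+1}=x_t+\gamma_t/A_t,\qquad f_t(\mathbf w)=-\gamma_t(\mathbf e_1^{\mathsf T}\mathbf w-x_t)+\tfrac{\lambda_t}2\|\mathbf w-x_t\mathbf e_1\|^2.$$

Each step is at most $r/4$, so $|x_t|\le r$ and the losses are admissible. The sequence $x_t$ is a martingale with $\mathbb Ex_t^2\le r^2/16$. By Chebyshev's inequality, $\gamma_t\ne0$ with probability at least $3/4$. Completing squares inductively gives

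$$\sum_{t\le T}f_t(\mathbf u)+\frac\tau2\|\mathbf u\|^2=\frac{A_T}2\|\mathbf u-x_{T+1}\mathbf e_1\|^2-\sum_{t\le T}\frac{\gamma_t^2}{2A_t}.$$

Since $\mathbb Ef_t(\mathbf w_t)\ge0$, the expected regret against $x_{T+1}\mathbf e_1$ is at least $3W/128$. Some fixed sign sequence does at least as well, so

$$M\ge B_T(r)/107.\tag{15}$$

**The term $P_T$.** Fix $t\le T$, abbreviate $v=v_t$ and $z=z_t$, and put

$$y=\min(r,z),\qquad\ell=L(y),\qquad x=\min(r,z\sqrt\ell),\qquad\pi_t=vx\sqrt\ell.$$

The $t$th term of the maximum in (5) lies between $\pi_t$ and $\sqrt2\pi_t$. The lower estimate is clear. The upper one is immediate if $r\le z$ or $r\ge z\sqrt\ell$. In the remaining case it follows from $L(r)\le\ell+\log\sqrt\ell\le2\ell$.

If $v^2<G^2\ell$, then $\pi_t\le GrL(r)$. So the first assertion of the theorem follows from (15) and the claim

$$v^2\ge G^2\ell\quad\Longrightarrow\quad\pi_t=O_K(M).\tag{16}$$

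Choose $\ell_0\ge24$, depending only on $K$, such that $Ke^{s/2}\le(e^s-e)/1024$ for all $s\ge\ell_0$. If $\ell<\ell_0$, then (4) gives $\pi_t\le\ell vy\le4\ell_0B_T(r)$, and (15) proves (16).

Assume now that $\ell\ge\ell_0$. We use a rare-event argument in the spirit of Streeter and McMahan (2012). Let $k=\lfloor\ell/6\rfloor\ge\ell/8$. Since $G^2\le v^2/(2k)$, the rounds $1,\dots,t$ can be split greedily into $k$ blocks, each with $\sum G_s^2\ge v^2/(2k)$.

A block sum $X=\sum G_s\xi_s$ is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $X\ge\frac12\sqrt{\mathbb EX^2}$ with probability at least $3/32>e^{-3}$. The blocks are independent, so the event

$$\mathcal E:=\Big\{\sum_{s\le t}G_s\xi_s\ge v\sqrt\ell/8\Big\}$$

has probability at least $e^{-3k}\ge e^{-\ell/2}$.

Let $\mathbf u=(x/16)\mathbf e_1$, and use the admissible losses

$$f_s(\mathbf w)=\begin{cases}-\frac12G_s\xi_s\mathbf e_1^{\mathsf T}\mathbf w+\frac{\lambda_s}2\|\mathbf w\|^2,&s\le t,\\[2pt] \frac{\lambda_s}2\|\mathbf w-\mathbf u\|^2,&s>t.\end{cases}$$

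Let $N(\xi):=\mathbb E[-\frac12\sum_{s\le t}G_s\xi_s\mathbf e_1^{\mathsf T}\mathbf w_s\mid\xi]$. Then $\mathbb EN=0$, and safety at time $t$ gives $N\le Kav$ for every $\xi$. Thus $Kav-N$ is nonnegative with mean $Kav$. It follows that some $\xi\in\mathcal E$ satisfies

$$-N(\xi)\le Kave^{\ell/2}\le\frac{va(e^\ell-e)}{1024}=\frac{vy}{1024}\le\frac{\pi_t}{1024}.$$

Fix this $\xi$. Rounds after $t$ add nonnegative regret against $\mathbf u$, and $\Lambda_tx^2\le\pi_t$ because $x\le z\sqrt\ell$. Therefore

$$M\ge N(\xi)+\frac x{32}\cdot\frac{v\sqrt\ell}8-\frac{\Lambda_tx^2}{512}\ge\frac{\pi_t}{1024},$$

which proves (16).

**Equal gradient bounds.** Suppose that all $G_s=G$ and $T\ge L(r)$. Take $t=\lceil L(r)\rceil$, so that $v^2=G^2t\ge G^2\ell$. Since $\Lambda_t\le Gt/(4r)$, we have $z\ge4r/\sqrt t$ and $y\ge r/\sqrt t$. Thus

$$\ell\ge L(r)-\tfrac12\log t\ge L(r)/2\ge t/4.$$

It follows that $x=r$ and $\pi_t\ge GrL(r)/\sqrt2$. The last two assertions follow from (16) and $\pi_t\le P_T(r)$. ∎
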